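# Total Persistences of $O(N)$ Random Convolutions Determine a Noisy $N$-Pixel Image up to Brightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomon and Bendich observed that images can be classified well by convolving them with small random filters and keeping only the total persistence of each diagram. We prove inverse theorems for this featurization, assuming exact measurements. Take any square $N$-pixel image with values in $[0,1]$ and add Gaussian noise of a fixed, arbitrarily small level. With probability as close to one as desired, the total persistences from $O(N)$ random $3\times3$ filters, at stride one, determine the noisy image up to an additive constant among all images on its grid. The order $N$ is optimal. With filters of side a large multiple of $\sqrt{\log N}$, only $O(s\log^{3/2}N)$ filters are needed when the competing images lie in an affine family of dimension $s\ge1$. We also treat continuous images on tori of dimension at least two. There, degree-zero total persistence, taken over all smooth filters supported in an arbitrarily small ball, is injective up to translation and additive constants on a dense $G_\delta$ subset of $L^1$.

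## 1 Overview

A persistence diagram summarizes how the sublevel sets of a function change shape. For a greyscale image this summary is far from injective, since it forgets where each feature lies. *Convolutional persistence*, introduced by Solomon and Bendich [19], compensates by computing the diagram of $f*g$ for many small filters $g$. They relate the resulting transform to the persistent homology transform and derive a generic inverse theorem from that relation.

Their experiments succeed with much less information than their theorem uses, and their paper leaves four matters open.

- (Stride) For a two-dimensional complex, the theorem requires the product of the strides to be at least $7$. The experiments use $3\times3$ filters at stride one.
- (Number of filters) The theorem uses a whole sphere of filters, while the experiments use a short random list. The authors ask for finite bounds and suggest a connection with Johnson–Lindenstrauss theory.
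- (Vectorization) The theorem uses entire diagrams or Euler curves. The experiments work well with one number per diagram, the sum of the lengths of its bars. The authors single this out as surprising.
- (Discreteness) The continuous setting is left open, because the inverse theory of the persistent homology transform needs o-minimal sets.

We address all four. The main conclusion is that, for a noisy image, total persistences of random convolutions are as economical as linear measurements, up to a constant factor.

### 1.1 Results

A *noisy image* is an arbitrary square image with $N$ pixels and values in $[0,1]$, plus independent Gaussian noise of level $0<\sigma\le1$. We use the lower-* filtration, stride one, Gaussian filters and exact measurements. The image to be identified is the noisy one. Its competitors are arbitrary images on the same grid, other than its shifts by a constant.

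Theorem 1 shows that $CN$ random filters of any fixed size $r\times r$, $r\ge3$, rule out every competitor with probability at least $1-\epsilon$. Here $C$ depends only on $r$, $\sigma$ and $\epsilon$. Fewer than $(N-1)/2$ filters almost surely fail (Proposition 2). The inverse is Lipschitz at the observed data, with constants that we do not estimate (Corollary 1).

Theorem 2 is a dimension reduction statement for filters of area at least $C\log(N/\sigma\epsilon)$. Outside an event of probability $\epsilon$ for the noise, a single random filter detects any given competitor with probability at least $c\sigma^4/\sqrt{\log N}$. For fixed $\sigma$ and $\epsilon$, it follows that $O(s\log^{3/2}N)$ filters rule out all competitors in an affine family of dimension $s\geq 1$. This is a statement about separation, and it does not assert that distances are preserved.

Theorem 3 concerns integrable functions on $\mathbb T^d$, $d\ge2$, that satisfy an explicit generic condition. Two such functions with the same degree-zero total persistence, for all smooth filters supported in a given ball, agree up to a translation and an additive constant. The ball may be arbitrarily small, and no definability is assumed.

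### 1.2 Organization

Section 2 collects background. Section 3 defines the discrete and continuous problems and reviews earlier work. Section 4 contains the theorems and their proofs. Section 5 lists open questions.

## 2 Background

We assume familiarity with persistent homology at the level of [9]. Coefficients lie in a fixed field.

### 2.1 Total Persistence

For a function $h$, let $T_k(h)$ be the sum of the lengths of the *finite* bars in the degree-$k$ sublevel-set barcode. This is the *total persistence* in degree $k$. Adding a constant to $h$ does not change it.

We use the stability theorem [6]: for tame continuous functions on a compact triangulable space, the bottleneck distance between the diagrams of $h$ and $h'$ is at most $\|h-h'\|_\infty$.

### 2.2 Image Cubical Complexes

Let $R=\{0,\dots,n-1\}^2$, and let $K_R$ be the complex of vertices, unit edges and unit squares on $R$. A function $h:R\to\mathbb R$ filters $K_R$ by the lower-* rule, under which a cell $\tau$ enters at $\max_\tau h$. The endpoints of the bars are the values of $h$ at vertices that depend only on the ordering of the values. Hence $T_0$ and $T_1$ are linear on each closed cone on which this ordering is fixed.

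Our discrete inverse theorems need only the difference
$$E(h)=T_0(h)-T_1(h).$$

Order the vertices by their $h$-values, breaking ties lexicographically. Let $\mathrm{bot}$ be the first vertex of $R$, and let $\mathrm{top}(\tau)$ be the last vertex of a cell $\tau$. Writing $\mathbf 1_v$ for the indicator of $v$, define the *index vector*
$$\mu(h)=\mathbf 1_{\mathrm{bot}}-\sum_{\tau\in K_R}(-1)^{\dim\tau}\,\mathbf 1_{\mathrm{top}(\tau)}.\tag{1}$$
Its entries are integers, and they sum to zero because $\chi(K_R)=1$. The sum in (1) is Banchoff's critical point index [2]. The following lemma is a form of the known relation between persistence and Euler integration [5].

**Lemma 1.** $E(h)=\langle\mu(h),h\rangle$.

*Proof.* The only infinite bar has degree zero and is born at $\min h$. Therefore
$$E(h)=\int_{\min h}^{\max h}\big(\chi(\{h\le t\})-1\big)\,dt=\min h-\sum_\tau(-1)^{\dim\tau}\max_\tau h.\qquad\square$$

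### 2.3 Probabilistic Tools

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for standard Gaussian measure. For a matrix $W$, we write $\|W\|$ and $s_{\min}(W)$ for its largest and smallest singular values, and $\operatorname{cond}W$ for their ratio. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Let $\xi$ be a standard Gaussian vector and $Z$ a matrix. We use three standard facts.

- The expected maximum of $N$ centered Gaussian variables, each of standard deviation at most $D$, is at most $D\sqrt{2\log N}$.
- (Concentration [22]) The norm $|Z\xi|$ differs from the Frobenius norm of $Z$ by more than $t$ with probability at most $2e^{-ct^2/\|Z\|^2}$.
- (Anderson's inequality [1]) For every vector $y$, $\ \mathbb P(|y+Z\xi|\le t)\le\mathbb P(|Z\xi|\le t)$.

We also use the $\varepsilon$-net theorem [4, 13]. Let $\mathcal R$ be a family of sets, each of probability at least $p$, that cuts out at most $\Pi(M)$ subsets from any $M$ points. If $M\ge8/p$, then
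$$\mathbb P\big(\text{some member of }\mathcal R\text{ contains none of }M\text{ independent samples}\big)\le2\,\Pi(2M)\,2^{-pM/2}.\tag{2}$$
Its measurability hypothesis holds for the semialgebraic families used here.

## 3 Convolutional Total Persistence

### 3.1 Discrete Images

Fix integers $n\ge r\ge3$ and put
$$B=\{0,\dots,r-1\}^2,\qquad P=R+B,\qquad m=|B|=r^2,\qquad N=|P|.$$
An image is a function $f:P\to\mathbb R$, and a filter is a function $g:B\to\mathbb R$. The *patch* of $f$ at $v\in R$ is $x_v=(f(v+b))_{b\in B}\in\mathbb R^m$. As in [19], the stride-one convolution is
$$(f*g)(v)=\langle x_v,g\rangle,\qquad v\in R.$$
*Random filters* have law $\gamma$ and are independent of each other and of the image. Normalizing them would change nothing, since total persistence is positively homogeneous.

**Definition 1.** A filter $g$ *separates* $f$ from $f'$ if $E(f*g)\ne E(f'*g)$. A list of filters *identifies* $f$ if every $f':P\to\mathbb R$ with $f'-f$ nonconstant is separated from $f$ by some filter in the list.

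If $g$ separates two images, then at least one of $T_0,T_1$ differs between their convolutions.

**Definition 2.** A *noisy image of level* $\sigma\in(0,1]$ is $f=f_0+\sigma\xi$, where $f_0:P\to[0,1]$ is arbitrary and $\xi$ is standard Gaussian in $\mathbb R^P$.

**Remark 1.** Some genericity is necessary. If $f$ is affine, then every $f*g$ is affine and has no finite bars.

### 3.2 Continuous Images

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\mathcal B\subset\mathbb R^d$ be an open ball, and let $\mathcal G=C_c^\infty(\mathcal B)$. For $f\in L^1(\mathbb T^d)$ and $g\in\mathcal G$, the function
$$(f*g)(v)=\int f(v+b)\,g(b)\,db$$
is smooth on $\mathbb T^d$.

**Definition 3.** The image $f$ is *free* if the values, gradients and Hessians of $f*g$ at any finite set of points can be prescribed arbitrarily by a choice of $g\in\mathcal G$.

Proposition 3 shows that this condition is generic.

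### 3.3 Prior Work

The closest work is [19]. It builds on the injectivity of the persistent homology transform [8, 11, 21]. Finitely many directions determine a shape under quantitative geometric bounds [8], or when verbose diagrams are taken in directions adapted to the shape [10]. These results use whole diagrams or Euler curves. The division of the space of directions by hyperplanes of ties, which we also use, appears in [8].

Pineda Montoya et al. [16] recover every signal on $N$ vertices from the persistence of its heat flow, for generic edge weights. They use $O(N^2)$ full diagrams under a Morse-type condition, or $O(N)$ pairs of essential birth values when the total Betti number is at least two. Generic weights remove the translation invariance of a convolution, and total persistence retains no birth values. The Johnson–Lindenstrauss theorems of [14, 18] concern a different question, the preservation of the diagram of a point cloud under projection. We know of no earlier theorem that recovers an image from total persistences of its convolutions.

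Several of our tools come from other subjects. The noise model is that of smoothed analysis [20]. Arguments by algebraic independence are standard in generic rigidity [7, 12], and related dimension counts are used in phase retrieval [3]. Reading parameters from the jumps of a piecewise constant gradient is familiar from the reconstruction of ReLU networks [15, 17].

## 4 Theoretical Results

The discrete argument has two parts. The first is algebraic: if the index vectors of the sampled filters span with some redundancy, then those filters identify the image. The second is probabilistic: the index vector of a random filter has a good chance of escaping any given proper subspace. Neither part places any assumption on the competing image.

### 4.1 Rigidity

For $S\subset\mathbb Z^2$, let $I(S)$ be the space of rational-valued functions supported on $S$ with sum zero. Let $z^b$ denote translation by $b$, so that $z^b\mathbf 1_v=\mathbf 1_{v+b}$. Since $n\ge r$, the four translates $R+b$ by the corners $b$ of $B$ cover $P$ and have a common point. Hence
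$$I(P)=\sum_{b\text{ a corner of }B}z^bI(R).\tag{3}$$

Given images $f,f'$, write $\mu_g=\mu(f*g)$ and $\mu'_g=\mu(f'*g)$. Define $\mathbb Q$-linear maps $\ell,\ell':I(P)\to\mathbb R$ by $\ell(\alpha)=\langle\alpha,f\rangle$ and $\ell'(\alpha)=\langle\alpha,f'\rangle$. Lemma 1 gives
$$E(f*g)-E(f'*g)=\sum_{b\in B}g(b)\,\big[\ell(z^b\mu_g)-\ell'(z^b\mu'_g)\big].\tag{4}$$

**Definition 4.** The images $f,f'$ *agree to first order* at $g$ if every bracket in (4) vanishes.

To resolve a sign ambiguity, we use the cone $\Omega$ of filters $g$ for which $h=f*g$ satisfies
$$h(2,0)<h(0,0)<\min\{h(1,0),\,h(0,1),\,h(1,1)\}.$$
For such $h$, the origin is the first vertex of neither $h$ nor $-h$. For $h$, it is the top of no cell but itself. For $-h$, it is the top of all four cells containing it. So (1) gives
$$\mu(h)(0,0)=-1,\qquad\mu(-h)(0,0)=0.\tag{5}$$

**Lemma 2.** *Let the pixel values of $f$ be linearly independent over $\mathbb Q$. Let $G$ be a set of filters that meets $\Omega$ and whose index vectors $\mu_g$ span $I(R)$. If $f'$ agrees with $f$ to first order at every $g\in G$, then $f'-f$ is constant.*

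*Proof.* The map $\ell$ is injective. By (3), the vectors $z^b\mu_g$ span $I(P)$, so $\operatorname{im}\ell\subseteq\operatorname{im}\ell'$. Comparing dimensions over $\mathbb Q$ shows that $\ell'$ is injective with the same image. Thus $A=(\ell')^{-1}\ell$ is an automorphism of $I(P)$, and
$$A(z^b\mu_g)=z^b\mu'_g\qquad(g\in G,\ b\in B).$$
It follows that $A$ preserves $I(R)$, and that $A(z^b\alpha)=z^bA\alpha$ for all $\alpha\in I(R)$ and $b\in B$.

Let $\alpha_1=\mathbf 1_{(1,0)}-\mathbf 1_{(0,0)}$ and $\alpha_2=\mathbf 1_{(0,1)}-\mathbf 1_{(0,0)}$. Translating one step at a time gives $A(z^u\alpha_1)=z^uA\alpha_1$ whenever $z^u\alpha_1\in I(R)$. Take $u=(n-2,n-1)$. Both $A\alpha_1$ and $z^uA\alpha_1$ are supported in $R$, so $A\alpha_1$ is supported in $R\cap(R-u)=\{(0,0),(1,0)\}$. Its sum is zero, so $A\alpha_1=\lambda_1\alpha_1$ for some $\lambda_1$. In the same way, $A\alpha_2=\lambda_2\alpha_2$. Applying $A$ to
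$$z^{(0,1)}\alpha_1-\alpha_1=z^{(1,0)}\alpha_2-\alpha_2$$
gives $\lambda_1=\lambda_2$. Hence $A$ is a nonzero scalar $\lambda$ on $I(R)$, and by (3) on $I(P)$.

We conclude that $f-\lambda f'$ is constant and that $\mu'_g=\lambda\mu_g$ for $g\in G$. Evaluate the last identity at the origin, for some $g\in G\cap\Omega$. If $\lambda<0$, then (5) gives $0=-\lambda$, which is impossible. If $\lambda>0$, it gives $-1=-\lambda$. $\square$

A measurement supplies only the sum in (4), and a competitor chosen after the filters could make nonzero brackets cancel. The next lemma shows that it has too few degrees of freedom to do so.

**Lemma 3.** *Let the entries of $f,g_1,\dots,g_M$ be algebraically independent over $\mathbb Q$. Suppose that the list of filters meets $\Omega$ and has five disjoint sublists, each with index vectors spanning $I(R)$. Then the list identifies $f$.*

*Proof.* Suppose that no $g_i$ separates $f$ from $f'$. Let $J$ be the set of indices at which first-order agreement fails. By Lemma 2, it is enough to show that $J$ is empty.

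Let $\mathbb K$ be the field generated by the entries of $f$, and let $\mathbb L=\mathbb K(\operatorname{im}\ell')$. For each $i\in J$, equation (4) is a nontrivial linear relation over $\mathbb L$ among the entries of $g_i$. The $Mm$ filter entries are algebraically independent over $\mathbb K$, so
$$Mm\le\operatorname{trdeg}\big(\mathbb L(g_1,\dots,g_M)/\mathbb K\big)\le\operatorname{trdeg}(\mathbb L/\mathbb K)+Mm-|J|.$$
Thus $|J|\le\operatorname{trdeg}(\mathbb L/\mathbb K)$.

Let $V$ be the span of the $\mu_{g_i}$ with $i\notin J$, and let $j$ be its codimension in $I(R)$. One of the five sublists contains at most $|J|/5$ indices from $J$, so $j\le|J|/5$. By (3), the space $U=\sum_{b\in B}z^bV$ has codimension at most $4j$ in $I(P)$.

First-order agreement gives $\ell(U)\subseteq\mathbb K\cap\operatorname{im}\ell'$. Moreover $\dim_{\mathbb Q}\ell(U)\ge N-1-4j$, while $\dim_{\mathbb Q}\operatorname{im}\ell'\le N-1$. So $\mathbb L$ is generated over $\mathbb K$ by at most $4j$ numbers. Therefore $|J|\le4j\le\frac45|J|$, and $J$ is empty. $\square$

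### 4.2 Anti-Concentration of Index Vectors

A *pair* is a two-element subset $e=\{u,v\}$ of $R$. It is *local* if it lies in a unit square, so the local pairs are the edges and the diagonals. Put $w_e=x_u-x_v$, with either choice of sign. Let $H_e=w_e^\perp$ be the hyperplane of filters for which $u$ and $v$ tie, and let $\pi_e$ be the orthogonal projection onto it.

A *frame* is a matrix with columns $w_{e_1},\dots,w_{e_k}$, where $1\le k\le4$ and the distinct pairs $e_i$ form a forest. In this subsection we assume that every frame has independent columns. In particular, distinct pairs have nonparallel vectors.

**Definition 5.** For each edge $e=\{u,v\}$, fix a unit square containing it, with other vertices $a,a'$. Let $\eta_e$ be the angle between $\pi_e(x_a-x_u)$ and $\pi_e(x_{a'}-x_u)$. For a pair $e'\ne e$, put $\kappa_{ee'}=|w_{e'}|/|\pi_ew_{e'}|$. Let $D$ be the diameter of the set of patches. For $\rho>0$, put
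$$\Lambda(\rho)=\frac{D^2\sqrt{\log N}}{\rho^2}+D\max_{\text{edges }e}\ \sum_{e'\ne e:\ |\pi_ew_{e'}|<\rho}\frac1{|\pi_ew_{e'}|}.$$

The quantity $\Lambda$ controls the one nonlocal term of (1), the position of the global minimum, by means of the following estimate.

**Lemma 4.** *Let $Y$ be a set of between $2$ and $N$ points in a Euclidean space, of diameter at most $D$. Let $g$ be standard Gaussian and let $\beta,\rho>0$. The probability that the two smallest values of $\langle y,g\rangle$, $y\in Y$, differ by at most $\beta$ is at most*
$$C\beta\Big(\frac{D\sqrt{\log N}}{\rho^2}+\sum_{0<|y-y'|<\rho}\frac1{|y-y'|}\Big).$$

*Proof.* Since $\mathbb P(|\langle y-y',g\rangle|\le\beta)\le\beta/|y-y'|$, a union bound handles points at distance less than $\rho$. Let $y,y'$ now be the lowest and second lowest points for $g$. It remains to bound the probability of the event $\mathcal A$ that $\langle y'-y,g\rangle\le\beta$ and $|y-y'|\ge\rho$.

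Put $F(g)=-\min_{x\in Y}\langle x,g\rangle$ and $t=\beta/\rho$, and let $g'$ be an independent copy of $g$. Translating $Y$ does not change $\mathbb EF$, so $\mathbb EF\le D\sqrt{2\log N}$. By homogeneity,
$$\mathbb EF(g+tg')-\mathbb EF(g)=\big(\sqrt{1+t^2}-1\big)\,\mathbb EF(g)\le t^2D\sqrt{\log N}.$$
On the other hand, keeping only $y$ and $y'$ in the minimum gives
$$F(g+tg')\ge F(g)-t\langle y,g'\rangle+\big(t\langle y-y',g'\rangle-\langle y'-y,g\rangle\big)_+.$$
Condition on $g$. The middle term has mean zero. The last term is nonnegative, and on $\mathcal A$ its mean is at least $\mathbb E(\beta\zeta-\beta)_+=c\beta$, where $\zeta$ is standard normal. Hence $c\beta\,\mathbb P(\mathcal A)\le\beta^2\rho^{-2}D\sqrt{\log N}$. $\square$

Given $\phi:R\to\mathbb R$, call a local pair *active* if $\phi$ takes different values on its two vertices. Every active diagonal lies in a square with an active edge. So if there are $k$ active edges, there are at most $5k$ active pairs.

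**Proposition 1.** *Let $\mathcal F$ be a set of active edges, and let $0<\eta\le1\le\Gamma$ and $\rho>0$. Suppose that every $e\in\mathcal F$ satisfies*
$$\eta_e\ge\eta,\qquad\Lambda(\rho)+\sum_{\text{active }e'\ne e}\kappa_{ee'}\le\Gamma.$$
*Then $\gamma\{g:\langle\mu_g,\phi\rangle\ne0\}\ge c\,|\mathcal F|\,\eta^2/\Gamma$.*

*Proof.* Put $\delta=c_0\eta/\Gamma$, where $c_0\le 1$ is a small absolute constant. For $e=\{u,v\}\in\mathcal F$, let $G_e$ be the set of $g_0\in H_e$ with the following properties, where $h=f*g_0$.

1. Each square containing $e$ has a vertex with $h>h(u)$, and some vertex of $R$ has $h<h(u)$.
2. The distance from $g_0$ to $H_{e'}$ exceeds $2\delta$ for every active $e'\ne e$.
3. The two smallest values of $\langle y,g_0\rangle$ on the set $Y=\{\pi_ex_a:a\in R\}$ differ by more than $\delta D$.

Let $g_0$ be standard Gaussian in $H_e$. With $a,a'$ as in Definition 5, the numbers $h(a)-h(u)$ and $h(a')-h(u)$ have opposite signs with probability $\eta_e/\pi$. This event is invariant under $g_0\mapsto-g_0$. So if a second square contains $e$, a chosen vertex of it outside $e$ lies above $u$ on half of the event. Thus property 1 holds with probability at least $\eta/2\pi$.

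Property 2 fails with probability at most $2\delta\sum\kappa_{ee'}$. Property 3 fails with probability at most $C\delta\Lambda(\rho)$, by Lemma 4. For small $c_0$, therefore, $G_e$ has Gaussian measure at least $\eta/4\pi$ in $H_e$.

Consider the cylinders
$$\mathcal C_e=\{g_0+t\,w_e/|w_e|:\ g_0\in G_e,\ |t|<\delta\}.$$
Each has measure at least $c\eta\delta$. A point of $\mathcal C_e$ is within $\delta$ of $H_e$ and farther than $\delta$ from every other active hyperplane. So the cylinders are disjoint.

Fix $g_0\in G_e$, and follow
$$\langle\mu_g,\phi\rangle=\phi(\mathrm{bot})-\sum_\tau(-1)^{\dim\tau}\phi(\mathrm{top}(\tau))$$
as $t$ runs through $(-\delta,\delta)$. The only two patches identified by $\pi_e$ are $x_u$ and $x_v$. By properties 1 and 3, the minimum at $t=0$ is attained at a single vertex, with margin greater than $\delta D$. Hence $\mathrm{bot}$ does not change.

Next let $\tau\ne e$ be a cell. The only active tie along the segment is that of $e$, at $t=0$. By property 1, $u$ and $v$ are then not maximal in any square containing both. So at every $t$, the function $\phi$ is constant on the maximal vertices of $\tau$. It follows that $\phi(\mathrm{top}(\tau))$ is locally constant in $t$, and hence constant.

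Finally, $\mathrm{top}(e)$ switches between $u$ and $v$ at $t=0$, and $\phi(u)\ne\phi(v)$. Thus $\langle\mu_g,\phi\rangle$ takes different constant values on the two halves of the segment, and at least one of them is nonzero. So it is nonzero on at least half of each cylinder. Summing over $\mathcal F$ gives the bound. $\square$

### 4.3 The Patches of a Noisy Image

The quantities above are controlled by frames. Let $W_2=(w_e,w_{e'})$ and $W_3=(w_e,x_a-x_u,x_{a'}-x_u)$. Let $W_4$ be the four-column frame for which $\Omega=\{g:W_4^{\mathsf T}g>0\}$. The distance from a column to the span of the other columns is at least $s_{\min}$, so
$$|\pi_ew_{e'}|\ge s_{\min}(W_2),\qquad\kappa_{ee'}\le\operatorname{cond}W_2,\qquad\eta_e\ge\sin\eta_e\ge1/\operatorname{cond}W_3.\tag{6}$$
In the column space of $W_4$, the solution of $W_4^{\mathsf T}g=(1,1,1,1)$ has norm at most $2/s_{\min}(W_4)$. The open ball of radius $1/\|W_4\|$ about it lies in $\Omega$. Measuring the corresponding cap of the three-sphere gives
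$$\gamma(\Omega)\ge c\,(\operatorname{cond}W_4)^{-3}.\tag{7}$$

**Lemma 5.** *Let $W$ be a $k$-column frame of a noisy image, and let $0<q<m-k+1$. The $q$-th moments of $1/s_{\min}(W)$ and $\operatorname{cond}W$ are bounded in terms of $r,\sigma,q$ alone.*

*Proof.* Constants here may depend on $r,\sigma,q$. For a unit vector $a\in\mathbb R^k$, write $Wa=\sum_v\alpha(v)x_v$, where $\alpha=\sum_ia_i(\mathbf 1_{u_i}-\mathbf 1_{v_i})$. Since the pairs $\{u_i,v_i\}$ form a forest, $\alpha\ne0$.

For a unit filter $g$, the variance of $\langle Wa,g\rangle$ is $\sigma^2|\sum_bg(b)z^b\alpha|^2$. The vector inside the norm is a product of two nonzero Laurent polynomials, so the variance is positive. As a polynomial in $(a,g)$, the variance depends only on which of the points $u_i+b$ and $v_i+b'$ coincide. The number of such patterns is bounded in terms of $r$. By compactness, the variance is at least $c$ for all frames and all unit $a,g$. Hence $Wa$ has a bounded density in $\mathbb R^m$, and $\mathbb P(|Wa|\le2t)\le Ct^m$.

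The entries of $W$ are Gaussian with bounded means and variances, so $\|W\|$ has bounded moments of every order. Let $0<t<1$, and fix a small $\theta>0$. If $s_{\min}(W)\le t$ and $\|W\|\le t^{-\theta}$, then $|Wa|\le2t$ for some $a$ in a fixed $t^{1+\theta}$-net of the unit sphere. Therefore
$$\mathbb P(s_{\min}(W)\le t)\le Ct^{m-(1+\theta)(k-1)}+\mathbb P(\|W\|>t^{-\theta}).$$
The last term is smaller than any power of $t$ as $t\to0$. This bounds every moment of $1/s_{\min}(W)$ of order below $m-k+1$. Hölder's inequality then does the same for $\operatorname{cond}W$. $\square$

**Lemma 6.** *Let $0<\epsilon<1$ and $m\ge C\log(N/\sigma\epsilon)$, with $C$ a sufficiently large absolute constant. With probability at least $1-\epsilon$, every frame of a noisy image satisfies*
$$c\sigma\sqrt m\le s_{\min}(W)\le\|W\|\le C\sqrt m.$$

*Proof.* With $a$ and $\alpha$ as above, $Wa=y+\sigma Z\xi$, where $|y|\le C\sqrt m$ and the rows of $Z$ are the $z^b\alpha$. There are finitely many forests with at most four edges, so $c\le|\alpha|\le C$. The Frobenius norm of $Z$ is $\sqrt m\,|\alpha|$, and $\|Z\|\le\sum_v|\alpha(v)|\le C$.

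Concentration and Anderson's inequality give $c\sigma\sqrt m\le|Wa|\le C\sqrt m$, except with probability $Ce^{-cm}$. Apply the upper bound to the coordinate vectors, which bounds $\|W\|$. Apply the lower bound on a net of the sphere whose mesh is a small multiple of $\sigma$, which then bounds $s_{\min}(W)$. Over all frames, the failure probability is at most $CN^8\sigma^{-3}e^{-cm}\le\epsilon$. $\square$

### 4.4 Inverse Theory for Discrete Images

**Theorem 1.** *For all $r\ge3$, $\sigma\in(0,1]$ and $\epsilon\in(0,1)$, there is a constant $C=C(r,\sigma,\epsilon)$ with the following property. Let $f$ be a noisy image of level $\sigma$, with any $n\ge r$ and any $f_0$. If $M\ge CN$, then $M$ random $r\times r$ filters identify $f$ with probability at least $1-\epsilon$.*

*Proof.* Constants here may depend on $r,\sigma,\epsilon$. Almost surely, all frames have independent columns, and the entries of the image and the filters are algebraically independent.

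*Step 1: a good event for the image.* Put $q=7.9$. Since $m\ge9$, Lemma 5 bounds moments of order $q$ for two columns, of order $q-1$ for three columns, and of order $3$ for four columns. Also $D\le2r\max|f|$. By (6), (7) and Markov's inequality, with probability at least $1-\epsilon/2$ we have
$$\sum_e\eta_e^{-(q-1)}\le CN,\qquad\sum_e\sum_{\text{local }e'\ne e}\kappa_{ee'}^{\,q}\le CN^2,\qquad\sum_e\sum_{e'\ne e}|\pi_ew_{e'}|^{-q}\le CN^3,\tag{8}$$
together with $D\le C\sqrt{\log N}$ and $\gamma(\Omega)\ge c$. Here $e$ runs over edges. Fix such an image.

Take $\rho=N^{-3/(q+1)}$. By the third bound in (8), the sum in Definition 5 is at most $C\rho^{q-1}N^3=CN^{6/(q+1)}$. Also $\rho^{-2}=N^{6/(q+1)}$. Since $6/8.9<0.675$,
$$\Lambda(\rho)\le CN^{0.68}.$$

*Step 2: escaping a hyperplane.* Let $\phi$ have $k\ge1$ active edges, and put $X=N/k\ge1/2$. By the first bound in (8), all but $k/4$ edges have $\eta_e\ge cX^{-1/(q-1)}$. By the second bound and Hölder's inequality,
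$$\sum_{\text{active edges }e}\ \sum_{\text{active }e'\ne e}\kappa_{ee'}\le(5k^2)^{1-1/q}(CN^2)^{1/q}\le Ck^2X^{2/q}.$$
So for all but $k/4$ active edges, the inner sum is at most $CkX^{2/q}$. Proposition 1 now applies with
$$|\mathcal F|\ge k/2,\qquad\eta=cX^{-1/(q-1)},\qquad\Gamma=C\big(kX^{2/q}+N^{0.68}\big).$$
Since $2/6.9<0.29$ and $2/7.9<0.26$, it gives
$$\frac1{\gamma\{\langle\mu_g,\phi\rangle\ne0\}}\le C\Big(\Big(\frac Nk\Big)^{0.55}+\frac{N^{0.97}}k\Big).\tag{9}$$

*Step 3: spanning.* Let $V\subset I(R)$ have codimension $j\ge1$. Its annihilator $V^\perp\subset\mathbb Q^R$ has dimension $j+1$. A rational vector space is not a finite union of proper subspaces. So we can choose $\phi\in V^\perp$ that makes active every edge which is active for some member of $V^\perp$.

Deleting the $k$ active edges of $\phi$ leaves at most $k+1$ components of the grid graph, and every member of $V^\perp$ is constant on each of them. Hence $k\ge j$. By (9), the expected number of filters drawn until $\mu_g\notin V$ is at most $C((N/j)^{0.55}+N^{0.97}/j)$.

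The expected number of filters needed to span $I(R)$ is therefore at most
$$C\sum_{j=1}^N\Big(\Big(\frac Nj\Big)^{0.55}+\frac{N^{0.97}}j\Big)\le CN.$$
Carry out this process five times in succession, and then wait for a filter in $\Omega$. The expected total is still at most $CN$. By Markov's inequality, the process ends within $2CN/\epsilon$ draws with probability at least $1-\epsilon/2$. Lemma 3 completes the proof. $\square$

The order of growth cannot be improved, even if both total persistences are kept.

**Proposition 2.** *Fix any $M<(N-1)/2$ filters. For almost every $f$, there is an $f'$ with $f'-f$ nonconstant such that $T_0$ and $T_1$ agree on $f*g_i$ and $f'*g_i$ for every $i$.*

*Proof.* Near almost every $f$, the $2M$ measurements are linear functions of the image. Their common kernel has dimension at least $N-2M\ge2$, so it contains a nonconstant function. Add a small multiple of that function to $f$. $\square$

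**Corollary 1.** *In Theorem 1, write $\mathbf E(f')=(E(f'*g_i))_{i\le M}$. With probability at least $1-\epsilon$, there are $t_0,K>0$, depending on $f$ and the filters, such that every $f'$ with $|\mathbf E(f')-\mathbf E(f)|\le t_0$ satisfies*
$$\min_{a\in\mathbb R}|f'-f-a|\le K\,|\mathbf E(f')-\mathbf E(f)|.$$

*Proof.* The ties $(f'*g_i)(u)=(f'*g_i)(v)$ divide $\mathbb R^P$ into finitely many closed polyhedral cones. Each cone is invariant under adding constants, and $\mathbf E$ is linear on it. Almost surely, $f$ is interior to one cone.

Suppose that the filters identify $f$. The images of the other cones are then closed sets that omit $\mathbf E(f)$. For small $t_0$, this forces $f'$ into the cone containing $f$. On that cone, $\mathbf E$ is a linear map whose kernel consists of the constants. $\square$

With larger filters, the number of measurements is governed by the dimension of the family of competitors.

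**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Let $f$ be a noisy image of level $\sigma$, let $0<\epsilon<1$, and suppose that $n\ge r$ and $r^2\ge C\log(N/\sigma\epsilon)$. Put*
$$p=\frac{c\,\sigma^4}{\sqrt{\log N}}.$$
*With probability at least $1-\epsilon$ over the noise, $f$ has both of these properties.*

1. *For every $f'$ with $f'-f$ nonconstant, a random filter separates $f$ from $f'$ with probability at least $p$.*
2. *Let $\mathcal M\subseteq\mathbb R^P$ be a union of $L$ affine subspaces of dimension at most $s$. It may depend on $f$, but not on the filters. If*
$$M\ge\frac Cp\Big(s\log\frac Np+\log\frac{2L}\epsilon\Big),$$
*then with probability at least $1-\epsilon$, every $f'\in\mathcal M$ with $f'-f$ nonconstant is separated from $f$ by one of $M$ random filters.*

*Proof.* Assume the conclusion of Lemma 6, and assume that the pixel values are linearly independent over $\mathbb Q$, as holds almost surely. Then $D\le C\sqrt m$. By (6) and (7),
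$$\eta_e\ge c\sigma,\qquad\kappa_{ee'}\le C/\sigma,\qquad|\pi_ew_{e'}|\ge c\sigma\sqrt m,\qquad\gamma(\Omega)\ge c\sigma^3.$$
Taking $\rho=c\sigma\sqrt m$ makes the sum in Definition 5 empty, so $\Lambda(\rho)\le C\sigma^{-2}\sqrt{\log N}$.

For a nonconstant $\phi$, apply Proposition 1 to all $k$ of its active edges, with $\eta=c\sigma$ and $\Gamma=Ck\sigma^{-2}\sqrt{\log N}$. If the constant in $p$ is small enough, we obtain
$$\gamma\{\langle\mu_g,\phi\rangle\ne0\}\ge p\quad\text{for every nonconstant }\phi,\qquad\gamma(\Omega)\ge p.\tag{10}$$

Suppose that a random filter separates $f$ from $f'$ with probability less than $p$. The vector of brackets in (4) takes finitely many values as $g$ varies. So, off finitely many hyperplanes, the sum in (4) vanishes only when every bracket does. The set $G$ of filters with first-order agreement therefore has measure greater than $1-p$.

By (10), $G$ meets $\Omega$, and no nonconstant $\phi$ annihilates all the $\mu_g$ with $g\in G$. These vectors thus span $I(R)$, and Lemma 2 shows that $f'-f$ is constant. This proves the first property.

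For the second, apply (2) to the sets $\{g:E(f*g)\ne E(f'*g)\}$, where $f'\in\mathcal M$ and $f'-f$ is nonconstant. Each has measure at least $p$. To bound $\Pi$, recall that $k$ affine functions on $\mathbb R^s$ have at most $(2k+1)^s$ sign patterns, zeros included.

Fix $M$ filters and one of the subspaces. The orderings of the convolutions $f'*g_i$ are determined by the signs of at most $MN^2/2$ affine functions of $f'$. Once those signs are fixed, the $M$ differences $E(f'*g_i)-E(f*g_i)$ are affine in $f'$. Hence
$$\Pi(M)\le L(MN^2+1)^s(2M+1)^s\le L(3MN)^{2s}.$$
The failure probability is at most $2L(6MN)^{2s}2^{-pM/2}$, which is at most $\epsilon$ for the stated $M$. $\square$

**Remark 2.** Fix any basis of $\mathbb R^P$, such as pixels or wavelets, and take $L=\binom Ns$ with $s\ge 1$. For fixed $\sigma$ and $\epsilon$, and filters as in Theorem 2, $O(s\log^{3/2}N)$ filters simultaneously detect every nonconstant alteration of at most $s$ coefficients of $f$.

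### 4.5 Inverse Theory for Continuous Images

We return to the setting of Section 3.2, with any fixed ball $\mathcal B$.

**Proposition 3.** *The free images form a dense $G_\delta$ subset of $L^1(\mathbb T^d)$, and of $C^k(\mathbb T^d)$ for $0\le k\le\infty$. Every real-analytic image with no vanishing Fourier coefficient is free.*

*Proof.* For fixed $g$, the derivatives of $f*g$ at $v$ depend continuously on $(f,v)\in L^1\times\mathbb T^d$. The $J$-tuples of points with mutual distances at least $1/l$ form a compact set. So the surjectivity in Definition 3, required for all such tuples, is an open condition on $f$. Intersecting over $J$ and $l$ gives a $G_\delta$ set.

Let $f$ be analytic with no vanishing Fourier coefficient. If $f$ is not free, some nonzero distribution $\nu$ with finite support annihilates $f*g$ for every $g\in\mathcal G$. The analytic function $b\mapsto\langle\nu,f(\cdot+b)\rangle$ then vanishes on $\mathcal B$, and hence everywhere. Its Fourier coefficients are $\hat f(j)\hat\nu(-j)$, so $\nu=0$, a contradiction.

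Such images are dense in each of the spaces, since one may add to any trigonometric polynomial a small multiple of $\sum_{j\in\mathbb Z^d}e^{-|j|^2}e^{2\pi i\,j\cdot v}$. $\square$

The proof of the next theorem reads the patches at the critical points from the second derivative of total persistence with respect to the filter.

**Theorem 3.** *Let $d\ge2$, and let $f,f'\in L^1(\mathbb T^d)$ both be free. If $T_0(f*g)=T_0(f'*g)$ for every $g\in\mathcal G$, then $f-f'(\cdot+a)$ is almost everywhere constant for some $a\in\mathbb T^d$.*

*Proof. Step 1: choosing a filter.* Fix a nonempty open set $O\subset\mathbb T^d$. By freeness, there is a $g$ for which $f*g$ has a nondegenerate local minimum in $O$ that is not a global minimum. This property survives small perturbations.

By freeness and compactness, $g$ lies in a finite-dimensional subspace of $\mathcal G$ on which $k\mapsto\nabla(f*k)(v)$ and $k\mapsto\nabla(f'*k)(v)$ are onto for every $v$. By parametric transversality, almost every filter in that subspace makes both convolutions Morse. Freeness also lets us move the critical values independently, first for $f$ and then for $f'$. So we may assume that each of $f*g$ and $f'*g$ is Morse with distinct critical values.

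Then
$$T_0(f*g)=\sum_i\theta_i\,(f*g)(p_i).$$
Here the $p_i$ are the non-global local minima, with $\theta_i=-1$, and the index-one critical points that merge two components, with $\theta_i=+1$. Let $p_1$ be our minimum in $O$.

Under a $C^2$-small perturbation, the critical points move smoothly and their values remain separated. By stability, the same critical points continue to bound the finite bars, so the formula persists. Define $p'_j$ and $\theta'_j$ for $f'*g$ in the same way.

*Step 2: matching critical points.* Put $L_ik=\nabla(f*k)(p_i)$ and $S_i=\nabla^2(f*g)(p_i)$. Along $g+tk$, the point $p_i$ has initial velocity $-S_i^{-1}L_ik$. Write $L=(L_i)_i$, and let $S$ be the block diagonal matrix with blocks $\theta_iS_i$. Differentiating twice gives
$$\frac{d^2}{dt^2}\Big|_{t=0}T_0\big(f*(g+tk)\big)=-(Lk)^{\mathsf T}S^{-1}(Lk).$$

By freeness, $L$ is onto, so the radical of this quadratic form in $k$ is $\ker L$. The image $f'$ gives the same form, with $L',S'$ in place of $L,S$. Hence $\ker L=\ker L'$, and there is an invertible matrix $A$ with
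$$L'=AL,\qquad S'=ASA^{\mathsf T}.\tag{11}$$

Now replace $g$ by $g+tk$, with $k\in\ker L$ and $t$ small. The points $p_i$ and $p'_j$ do not move, so $L$, $L'$ and $A$ are unchanged. By freeness, the resulting change in $S$ can be $t$ times any block diagonal symmetric matrix $\Sigma$. Thus $A\Sigma A^{\mathsf T}$ is block diagonal for every such $\Sigma$.

Taking $\Sigma=\zeta\zeta^{\mathsf T}$, with $\zeta$ in one block, shows that $A\zeta$ lies in one block. A real vector space is not a finite union of proper subspaces, so $A$ maps each block onto a block. Relabel so that the first block goes to the first. Then, for some invertible $A_1$,
$$\nabla(f'*k)(p'_1)=A_1\nabla(f*k)(p_1)\qquad(k\in\mathcal G).$$

Since $f*(-\partial_jk)=\partial_j(f*k)$, substituting the derivatives of $k$ gives
$$\nabla^2(f'*k)(p'_1)=A_1\nabla^2(f*k)(p_1).$$
By freeness, $A_1\Sigma$ is symmetric for every symmetric $d\times d$ matrix $\Sigma$. So $A_1$ is symmetric and commutes with all such $\Sigma$, and therefore $A_1=\lambda I$. Taking $k=g$ gives $S'_1=\lambda S_1$, while (11) gives $\theta'_1S'_1=\lambda^2\theta_1S_1$. Hence $\lambda=\pm1$.

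If $\lambda=-1$, then $p'_1$ has index $d\ge2$, whereas every $p'_j$ has index at most one. So $\lambda=1$.

*Step 3: gluing.* Since $O$ was arbitrary, a dense set of points $v$ admits a point $v'$ with
$$\nabla(f*k)(v)=\nabla(f'*k)(v')\qquad(k\in\mathcal G).\tag{12}$$
By compactness, every $v$ does. The point $v'=\Phi(v)$ is unique because $f'$ is free. The map $\Phi$ has a closed graph, so it is continuous.

Fix $v_0$, and choose $k$ with $\nabla^2(f*k)(v_0)=I$. Substituting derivatives of $k$ in (12) shows that $\nabla^2(f'*k)(\Phi(v_0))=I$ as well. By (12) and the inverse function theorem, $\Phi$ is smooth near $v_0$ and $D\Phi(v_0)=I$. Hence $\Phi(v)=v+a$ for some $a$.

Equation (12) now says that $(f-f'(\cdot+a))*k$ is constant for every $k\in\mathcal G$. Letting $k$ approach a point mass finishes the proof. $\square$

## 5 Conclusion

For a noisy planar image, replacing each diagram by its total persistence loses only the additive constant, and a number of random $3\times3$ filters proportional to the number of pixels is enough. Among free continuous images in dimension at least two, degree-zero total persistence over all filters in a small ball loses only the additive constant and the position. Several questions remain.

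- The constants in Corollary 1 come from an algebraic argument and are not estimated. Can they be made polynomial in $N$ with nearly linearly many filters? This would be a step towards quantized measurements.
- We give no efficient reconstruction algorithm. Is there one that uses $O(N)$ independent filters?
- Theorems 1 and 2 use $T_0-T_1$. Do the same counts hold for $T_0$ alone, whose dependence on the image is much less local?
- We used the lower-* filtration, as in the theory of [19]. The experiments there treat pixels as top-dimensional cells. That convention changes (1), in particular at the boundary, and is not covered here. Neither are discrete images of higher dimension.
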